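\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Sharp Bounds for Confident Identity Disclosure\\ from Independently Masked Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Post-randomization can keep the probability of a correct match below a chosen level $\xi$, provided that the intruder picks at random among the records showing his target's category. Ghatak and Roy (2018) named this assumption as the main weakness of the method. We find how much security is left without it. Suppose that the records are independent, that they are released in random order, and that no record, viewed alone, points to any unit with probability above $\xi$. Let the intruder know the law of every record, see the whole file and use any strategy. For $\sqrt{\xi}\le\tau\le1$, we prove that the expected fraction of units he identifies with posterior probability at least $\tau$ is $O(\xi^{3/2}\tau^{-1/2})$, and that the fraction of units whose own chance of being identified is at least $\tau$ is $O(\xi^{2}\tau^{-2})$. The constants are absolute but large. When $1/\xi$ is an integer and $\tau\le1/64$, both orders are attained by invariant post-randomizations that meet the usual guarantee.
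\end{abstract}

\section{Introduction}

An agency that publishes microdata must expect some readers to know a few facts about a respondent, such as age, occupation and place of residence. If this combination, called the key, is rare, it leads the reader to the respondent's row. A common defence is the post-randomization method (PRAM) of Gouweleeuw et al.~\cite{GKW}. Suppose that $n$ units fall into key categories $1,\dots,k$ with frequencies $T_1,\dots,T_k$. A unit of category $i$ is reported in category $j$ with probability $p_{ij}$, independently of the other units. Let $S_j$ be the released frequency of category $j$. The PRAM is \emph{invariant} if $E[S_j]=T_j$ for all $j$. Throughout, the true keys are held fixed.

Nayak, Zhang and You \cite{NZY} considered an intruder who knows that his target has category $j$ and picks one of the $S_j$ rows showing it uniformly at random. Writing CM for a correct match, they required
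\begin{equation}\label{eq:nzy}
\Pr[\mathrm{CM}\mid S_j=a]\le\xi\quad\text{for every target and every possible }a\ge1,
\end{equation}
and met this with an invariant PRAM for any $\xi>1/3$. Ghatak and Roy \cite{GR} proved that the worst case in \eqref{eq:nzy} is $a=1$ whenever
\begin{equation}\label{eq:diag}
p_{jj}\ge p_{ij}\quad\text{for all }i,j,
\end{equation}
and used this to reach smaller $\xi$ when enough categories are available. Zhai and Nayak \cite{ZN} gave another method for $\xi\le1/3$. Ghatak and Roy end by observing that a real intruder need not follow the assumed rule, since the file holds other information that he can use.

This objection is serious even if the key is the only variable released. In Section~\ref{sec:ex} we give, for arbitrarily small $\xi$, an invariant PRAM satisfying \eqref{eq:nzy} and \eqref{eq:diag} under which a given unit can be identified with probability at least $1/64$. The intruder only has to compare some released totals with the true ones. So the guarantee does not extend to every unit and every intruder, and the question is for how many units it can fail badly.

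We answer this for every invariant PRAM satisfying \eqref{eq:nzy} and \eqref{eq:diag}. More generally, we treat any independent records, regression variables included, such that one record alone points to no unit with probability above $\xi$. For a fixed level $\tau$, the expected fraction of units identified with confidence $\tau$ is $O(\xi^{3/2})$. The fraction of units whose chance of being identified is at least $\tau$ is smaller, namely $O(\xi^2)$. For $\tau\le1/64$ neither exponent can be improved.

Optimal intruders have been studied before, for instance by Fienberg, Makov and Sanil \cite{FMS}. The work closest to ours is that of Carey et al.~\cite{Carey}, whose matching setting is the model used here. Allowing one guess per row, they bound the expected number of correct guesses by the expected number of distinct released values. For an invariant PRAM on unique keys this bound is at least $(1-1/e)n$, whatever $\xi$ is. Su, Cheng and Wang \cite{SCW} protect every unit under local differential privacy, which requires the laws of all the records to be comparable. Han and Niles-Weed \cite{HNW} and Liang and Han \cite{LH} compare the total loss of rules that use one record with that of rules that use the whole file. Their bounds depend on how far apart the laws are, whereas we allow most pairs of laws to be mutually singular. Fan, Wee and Yang \cite{FWY} analyse posterior match probabilities in a one-dimensional geometric model, where a conserved count creates long-range dependence. Conservation of counts also drives our examples.

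\section{Our Approach}

We let the intruder issue \emph{claims}, each saying that a certain unit owns a certain row. We bound the number of correct claims in terms of the number $m$ of claims made. An intruder who is confident about many units would be right in a large share of his claims, so such a bound limits confident identification. This section is an informal outline, and the proofs are in the Appendix.

The likelihood of the file is a product with one factor per unit, and in suitable units each factor is at most $\xi$. Suppose that $s$ claims are correct, and remove their factors. Summed over the choices of $s$ claims, these contribute at most $\binom ms\xi^s$. There remain $s$ units without a row and $s$ rows without a unit. Summing over their positions directly would cost about $(n/s)^s$ for each of the two sets, which is too much.

We therefore move both sets first. Each unit without a row takes over another row that it could have produced. Each row without a unit is taken over by another unit that could have produced it. The file does not change, and each move can typically be made in about $1/\xi$ ways or more. This lowers each cost to about $(\xi n/s)^s$. The product
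\[
\Big(\frac{\xi m}{s}\Big)^{s}\Big(\frac{\xi n}{s}\Big)^{2s}
\]
is small once $s$ is well above $\xi m^{1/3}n^{2/3}$. If the targets are fixed beforehand and each gets one claim, the claims and the units without a row are counted together. One factor $(\xi n/s)^s$ then disappears, and the threshold becomes $\xi\sqrt{mn}$.

The moves are an instance of the switching method; see Granet and Joos \cite{GJ} for its use with perfect matchings. The main difficulty is that many moves may fall among similar units, so that they can be undone in many ways. We control this by bounding an integral of the kind introduced by Shtarkov \cite{Sh}, using Maurey's idea of replacing an average by a short random sample \cite{Pi}.

\section{Model, Assumptions and Results}

Unit $u\in[n]=\{1,\dots,n\}$ produces a record $Z_u$ with law $Q_u$ on an arbitrary measurable space, and $Z_1,\dots,Z_n$ are independent. An independent uniform permutation $\sigma$ puts $Z_u$ in row $\sigma(u)$. The released file is $\bz=(z_1,\dots,z_n)$, where $z_{\sigma(u)}=Z_u$. Put
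\[
\lambda=\sum_u Q_u,\qquad w_u=\frac{dQ_u}{d\lambda},\qquad\text{so that }\sum_u w_u=1 .
\]
Thus $w_u(z)$ is the probability that a row showing $z$ belongs to $u$, for someone who sees only that row. For a level $0<\xi\le1$, let
\begin{equation}\label{eq:eta}
\eta=\frac1n\sum_u\Pr[w_u(Z_u)>\xi]
\end{equation}
be the expected fraction of records that, viewed alone, point to their owner with probability above $\xi$.

An invariant PRAM satisfying \eqref{eq:nzy} and \eqref{eq:diag} has $\eta=0$. Indeed, a target of category $j$ keeps its category with probability
\[
p_{jj}=\sum_{a\ge1}a\Pr[\mathrm{CM}\mid S_j=a]\Pr[S_j=a]\le\xi E[S_j]=\xi T_j ,
\]
so a unit $u$ of category $i$ has $w_u(j)=p_{ij}/T_j\le\xi$. Regression variables are covered by making them part of the record. For example, suppose that they are independent across units and of the masking, and that their densities for any two units differ by a factor of at most $\Gamma$. Then $w_u\le\Gamma\xi$, so $\eta=0$ at level $\min(1,\Gamma\xi)$.

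The intruder knows $Q_1,\dots,Q_n$. For PRAM this means that he knows the transition matrix and everybody's true key. From $\bz$ and his own random choices he forms a set $\cC$ of claims $(u,r)$. The number of correct claims is
\[
H=\#\{u:(u,\sigma(u))\in\cC\}.
\]
We also write
\[
W_{ur}=\Pr[\sigma(u)=r\mid\bz],\qquad R_u=E\big[\max_r W_{ur}\big].
\]
So $W_{ur}$ is his confidence in the claim $(u,r)$, and $R_u$ is the largest probability with which any strategy finds the row of $u$ in one guess. Logarithms are natural. Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $Q_1,\dots,Q_n$ be arbitrary, let $0<\xi,\eps\le1$, let $\eta$ be given by \eqref{eq:eta}, and put
\[
\kappa=1+\frac{\log(1/\xi)}{\log(2/\eps)}.
\]
\begin{enumerate}
\item[(a)] Every intruder with $E|\cC|\le\eps n$ has
$E[H]\le C\big(\kappa^{2/3}\xi\eps^{1/3}+\eta\big)n$.
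\item[(b)] Every fixed list $\cL$ of at most $\eps n$ units has
$\sum_{u\in\cL}R_u\le C\big(\kappa^{1/2}\xi\eps^{1/2}+\eta\big)n$.
\end{enumerate}
\end{thm}

The factor $\kappa$ never exceeds $1+\log_2(1/\xi)$. It is at most $1+1/\alpha$ when $\eps\le\xi^\alpha$ with $\alpha>0$, and so it drops out of the bounds on confident identification.

\begin{cor}\label{cor:conf}
There is an absolute constant $C'$ such that, if $\eta=0$ and $\sqrt\xi\le\tau\le1$, then
\begin{enumerate}
\item[(a)] $E\,\#\{u:W_{u\sigma(u)}\ge\tau\}\le C'\xi^{3/2}\tau^{-1/2}\,n$;
\item[(b)] $\#\{u:R_u\ge\tau\}\le C'\xi^{2}\tau^{-2}\,n$.
\end{enumerate}
\end{cor}

Both are proved in the Appendix. The next theorem, proved in Section~\ref{sec:ex}, shows that the exponents are right even for invariant PRAM.

\begin{thm}\label{thm:sharp}
There is an absolute constant $c>0$ such that, if $1/\xi$ is an integer and at least $4$, each of the following inequalities holds for some invariant PRAM satisfying \eqref{eq:nzy} and \eqref{eq:diag}. The PRAM may depend on $\eps$ or $\tau$, and $n$ can be taken arbitrarily large.
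\begin{enumerate}
\item[(a)] For $\xi^{3/2}\le\eps\le1$, some intruder with $E|\cC|\le\eps n$ has $E[H]\ge c\,\xi\eps^{1/3}n$. For $\sqrt\xi\le\tau\le1/64$, we have $E\,\#\{u:W_{u\sigma(u)}\ge\tau\}\ge c\,\xi^{3/2}\tau^{-1/2}n$.
\item[(b)] For $\xi^{2}\le\eps\le1$, some list $\cL$ of at most $\eps n$ units has $\sum_{u\in\cL}R_u\ge c\,\xi\eps^{1/2}n$. For $\sqrt\xi\le\tau\le1/64$, we have $\#\{u:R_u\ge\tau\}\ge c\,\xi^{2}\tau^{-2}n$.
\end{enumerate}
\end{thm}

Table~\ref{tab} collects ranges in which the upper and lower bounds agree.

\begin{table}[ht]
\centering
\caption{Worst-case orders as fractions of $n$, for $\eta=0$ and integer $1/\xi\ge4$}
\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Quantity & Order & Range\\
\hline\hline
Correct matches in $\eps n$ freely chosen claims & $\xi\eps^{1/3}$ & $\xi^{3/2}\le\eps\le\sqrt\xi$\\
\hline
Correct matches for $\eps n$ fixed targets & $\xi\eps^{1/2}$ & $\xi^{2}\le\eps\le\sqrt\xi$\\
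\hline
Units identified with confidence at least $\tau$ & $\xi^{3/2}\tau^{-1/2}$ & $\sqrt\xi\le\tau\le1/64$\\
\hline
Units with $R_u\ge\tau$ & $\xi^{2}\tau^{-2}$ & $\sqrt\xi\le\tau\le1/64$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:main} rests on three lemmas, which need some notation. Call $u$ \emph{heavy} if $w_u(Z_u)>\xi$ and \emph{light} otherwise. Put
\[
q_u=w_u\mathbf 1\{w_u\le\xi\},\qquad \rho_u=\sum_v q_u(Z_v),\qquad
\pi_{uv}=\frac{q_u(Z_v)}{\max(1,\rho_u)}\,\mathbf 1\{u\text{ and }v\text{ are light}\}.
\]
The entries of $\pi$ are at most $\xi$, and its row and column sums are at most $1$.

Given $\sigma$, $\bz$ and $\cC$, each correctly claimed unit $u$ draws two partners $g(u)$ and $h(u)$, all draws being independent, with
\[
\Pr[g(u)=v]=\pi_{vu},\qquad \Pr[h(u)=v]=\pi_{uv}.
\]
With the remaining probability the partner is undefined. Thus $g(u)$ could have produced the record of $u$, and $u$ could have produced the record of $h(u)$. Call a set $U$ of correctly claimed units \emph{free} if $g$ and $h$ are defined on $U$ and the $3|U|$ units $u,g(u),h(u)$, for $u\in U$, are all distinct. Let $N$ be the largest size of a free set. The first lemma says that it is enough to bound $N$.

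\begin{lem}\label{lem:free}
If $\xi\le1/96$, then $E[H]\le1152\,E[N]+(16\eta+1040\xi^2)n$.
\end{lem}

For the other two lemmas, let $1\le s\le n$ be an integer, let $A\ge4$ satisfy
\begin{equation}\label{eq:A}
A\log\frac{A\xi n}{2s}\ge4\log\frac{2e}{\xi},
\end{equation}
and put $\cE=(s+1)(8A\xi n/s)^s$.

\begin{lem}\label{lem:env}
Let $\mu$ be a measure of total mass $n$, and let $f_1,\dots,f_n$ satisfy $0\le f_j\le\xi$ and $\int f_j\,d\mu\le1$. Then
\[
\frac1{s!}\int\max_{J\subseteq[n],\,|J|=s}\ \prod_{i=1}^s\sum_{j\in J}f_j(y_i)\ d\mu^{\otimes s}(y)\le\cE .
\]
\end{lem}

\begin{lem}\label{lem:switch}
If the intruder always makes at most $m$ claims, then $\Pr[N\ge s]\le\binom ms\xi^s\cE^2$. If his claims consist of one for each unit of a fixed list of at most $m$ units, then $\Pr[N\ge s]\le\binom ms\xi^s\cE$.
\end{lem}

\section{Examples}\label{sec:ex}

We now prove Theorem~\ref{thm:sharp}. Let $\ell=1/\xi\ge4$, and take an $\ell$-regular bipartite graph between $n$ units and $n$ categories. It has a perfect matching by K\"onig's theorem. We give each unit its matched category as its true key, so that every $T_j=1$. Each unit reports a uniformly chosen neighbour.

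This PRAM is invariant and satisfies \eqref{eq:diag}. Given $S_j=a$, each of the $\ell$ neighbours of $j$ has reported $j$ with probability $a/\ell$. Hence $\Pr[\mathrm{CM}\mid S_j=a]=\xi$, and \eqref{eq:nzy} holds. Disjoint copies of a graph give examples with arbitrarily large $n$.

Our graphs are built from \emph{blocks}, which are complete bipartite graphs with $\ell$ units and $\ell$ categories. To \emph{link} two blocks, we delete an edge $(u,j)$ of one and an edge $(u',j')$ of the other, and insert the \emph{cross edges} $(u,j')$ and $(u',j)$. The degrees do not change. A cross edge leaves the block of its unit and enters the block of its category. A block has a \emph{surplus} if more than $\ell$ records show its categories, and a \emph{deficit} if fewer do.

We shall use the following consequence of the inequality $1-x\ge4^{-x}$ on $[0,1/2]$:
\begin{equation}\label{eq:avoid}
\prod_v(1-x_v)\ge\frac1{64}\quad\text{if all }x_v\in[0,1/2]\text{ and }\sum_v x_v\le3 .
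\end{equation}

\paragraph*{Freely chosen claims.}
Let $1\le D\le\ell$. Take $D+1$ blocks and link every pair once, using $D$ disjoint edges in each block. Then $n=(D+1)\ell$, and there are $\theta n$ cross edges, where $\theta=D/\ell$. Consider a cross edge $(u,j)$ from block $b$ to block $b'$. If $b$ has a deficit, $b'$ has a surplus and exactly one row shows $j$, the intruder claims that row for $u$.

This claim is made and is correct if $u$ reports $j$, nobody else reports $j$, and no cross edge entering $b$ or leaving $b'$ is used. For this, each unit other than $u$ must avoid at most two edges, and at most $3\ell$ edges must be avoided in all. By \eqref{eq:avoid}, a correct claim has probability between $\xi/64$ and $\xi$.

If the claim is made and is wrong, then $u$ has not reported $j$. So some other cross edge leaving $b$ is used, and so is some other cross edge entering $b'$. These two events concern different units, so a wrong claim has probability at most $\theta^2$. Therefore
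\begin{equation}\label{eq:exa}
\xi\theta n/64\le E[H]\le\xi\theta n,\qquad E\big[|\cC|-H\big]\le\theta^3n .
\end{equation}

For $\xi^{3/2}\le\eps\le1$, take $D=\lfloor\ell\eps^{1/3}/2\rfloor\ge1$, so that $\eps^{1/3}/4\le\theta\le\eps^{1/3}/2$. Since $\xi\le\eps^{2/3}$, we get $E|\cC|\le\eps n$ and $E[H]\ge\xi\eps^{1/3}n/256$.

For $\sqrt\xi\le\tau\le1/64$, take $D=\lfloor\ell\sqrt{\xi/\tau}/16\rfloor\ge1$. A claim with $W_{ur}<\tau$ has $W_{ur}\le2\tau(1-W_{ur})$. By \eqref{eq:exa}, the expected number of correct claims with confidence below $\tau$ is thus at most $2\tau\theta^3n\le\xi\theta n/128$. The expected number with confidence at least $\tau$ is then at least $\xi\theta n/128\ge2^{-12}\xi^{3/2}\tau^{-1/2}n$. This proves part (a).

\paragraph*{Fixed targets.}
Let $1\le D\le\ell$ and $p=\lfloor\ell/D\rfloor$. Take one central block and $D$ outer blocks, and let $\cL$ consist of $p$ units of the central block. For each target in $\cL$ and each outer block, make one link that deletes an edge at that target. We use $pD$ distinct central categories, and $p$ disjoint edges in each outer block. Here $n=(D+1)\ell$, so $n/(4D^2)\le p\le n/D^2$.

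If exactly one outer block has a surplus, the intruder claims for each target a row showing the target's neighbour in that block, when there is such a row. Suppose that the target $u$ uses a cross edge $(u,j)$, which happens with probability $D\xi$. The claim for $u$ is then correct if no other target uses a cross edge, and no unit in the block of $j$ uses a cross edge or reports $j$. Another target exists only if $D\le\ell/2$, so \eqref{eq:avoid} applies and gives
\[
R_u\ge D\xi/64\qquad(u\in\cL).
\]

For $\xi^2\le\eps\le1$, the choice $D=\lceil\eps^{-1/2}\rceil$ gives $p\le\eps n$ and $\sum_{u\in\cL}R_u\ge\xi\eps^{1/2}n/512$. For $\sqrt\xi\le\tau\le1/64$, the choice $D=\lceil64\tau/\xi\rceil$ gives at least $2^{-16}\xi^2\tau^{-2}n$ units with $R_u\ge\tau$. This proves part (b). The case $D=\ell$ is the example mentioned in the Introduction.

\section{Conclusion}

For an invariant PRAM satisfying \eqref{eq:diag}, a guarantee $\xi$ against the random-choice intruder limits every intruder in our model. At a fixed level $\tau\le1/64$, in the worst case, an expected fraction of order $\xi^{3/2}$ of the units is identified with that confidence, and a fraction of order $\xi^2$ has that chance of being identified. The upper bounds use only a condition on single records, which an agency can check without analysing the whole file.

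There are three limitations. First, the records must be independent given what the intruder knows. Regression variables must be counted in $w_u$, so nothing is promised when they identify the units by themselves. Second, our proof gives $C$ of about $5\times10^7$, so the results settle orders of magnitude and give no useful numerical guarantee at ordinary values of $\xi$. Third, when $\eps$ is not polynomially small in $\xi$, Theorems~\ref{thm:main} and~\ref{thm:sharp} differ by the factor $\kappa^{2/3}$ or $\kappa^{1/2}$, which we have not removed.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}

In part (b), consider the intruder who claims a row maximizing $W_{ur}$ for each $u\in\cL$. He has $E[H]=\sum_{u\in\cL}R_u$. Let $d=2$ in part (a) and $d=1$ in part (b), and put $\delta=(\kappa^d\eps)^{1/(d+1)}\ge\sqrt\eps$. In both parts we must show that
\[
E[H]/n\le C(\xi\delta+\eta).
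\]
As $E[H]\le\eps n$, this is clear if $\sqrt\eps\le96\xi$. We may therefore assume that $\xi\le1/96$ and $\xi\le\delta$.

We first make $n$ large by the usual device of taking copies. Take $K$ independent copies of the population, on disjoint record spaces. This leaves $\eta$ unchanged. The intruder separates the rows by copy and applies his strategy to each copy independently. He withdraws all claims if their total exceeds $2\eps$ times the new population size. This never happens in part (b). In part (a) its probability tends to $0$ as $K\to\infty$, by the law of large numbers. So the ratio $E[H]/n$ for the enlarged population tends to the original ratio. We may thus let $n\to\infty$ with $\xi,\eps,\eta$ fixed, and assume that there are at most $m=\lfloor2\eps n\rfloor$ claims.

Choose
\[
A=50^{d+1}\kappa,\qquad s=\big\lceil16\cdot50^d\,\delta\xi n\big\rceil .
\]
For large $n$ we have $s\le17\cdot50^d\delta\xi n$, and hence
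\[
\frac{A\xi n}{2s}\ge\frac{50}{34}\Big(\frac\kappa\eps\Big)^{1/(d+1)}\ge\Big(\frac2\eps\Big)^{1/3}.
\]
Since $\kappa\log(2/\eps)\ge\log(2/\xi)$, the left side of \eqref{eq:A} is at least $\frac{2500}{3}\log(2/\xi)$. So \eqref{eq:A} holds. If $s>n$, then $\Pr[N\ge s]=0$. Otherwise Lemma~\ref{lem:switch} and $\binom ms\le(em/s)^s$ give
\[
\Pr[N\ge s]\le(s+1)^d\left[\frac{2e\eps\xi n}{s}\Big(\frac{8A\xi n}{s}\Big)^{d}\right]^s
\le(s+1)^d\Big(\frac{2e}{16\cdot2^d}\Big)^s .
\]
This tends to $0$, because $s\to\infty$. Hence $E[N]\le s+o(n)$, and Lemma~\ref{lem:free} yields
\[
E[H]/n\le1152\cdot17\cdot50^d\,\xi\delta+16\eta+1040\xi^2+o(1).
\]
As $\xi^2\le\xi\delta$, the theorem follows. \qed

\subsection*{Proof of Corollary \ref{cor:conf}}

Both counts are at most $n$. So there is nothing to prove when $\xi$ is bounded below by an absolute constant. Recall also that $\kappa\le3$ when $\eps\le\sqrt\xi$.

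(a) Let the intruder claim all pairs with $W_{ur}\ge\tau$. Then $H$ is the count to be bounded. Write $E|\cC|=\eps n$, where we may assume $\eps>0$. We have $E[H]\ge\tau\eps n$.

Suppose that $\eps>\sqrt\xi$. Keep each claim with probability $\sqrt\xi/\eps$, and apply Theorem~\ref{thm:main}(a) to the claims kept. This gives $\xi\le\tau\sqrt\xi\le3C\xi^{7/6}$, so $\xi$ is bounded below. If instead $\eps\le\sqrt\xi$, the theorem gives $\tau\eps\le E[H]/n\le3C\xi\eps^{1/3}$. Then $\eps^{1/3}\le(3C\xi/\tau)^{1/2}$, and so $E[H]\le(3C\xi)^{3/2}\tau^{-1/2}n$.

(b) Let $\cL=\{u:R_u\ge\tau\}$ have $\eps n>0$ elements. Theorem~\ref{thm:main}(b) gives $\tau\eps\le C\xi\sqrt{\kappa\eps}$, that is, $\eps\le C^2\kappa\xi^2\tau^{-2}$. If $\eps\le\sqrt\xi$, we are done. Otherwise $\sqrt\xi<C^2\xi\,(1+\log_2(1/\xi))$, so $\xi$ is bounded below. \qed

\subsection*{Proof of Lemma \ref{lem:free}}

Call $u$ \emph{good} if row $u$ and column $u$ of $\pi$ both have sum at least $1/4$. We first show that few units fail to be good. Let $n_0$ be the number of heavy units, and put
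\[
\eta_u=\Pr[u\text{ is heavy}]=\int(w_u-q_u)\,d\lambda ,
\]
so that $E[n_0]=\sum_u\eta_u=\eta n$.

The variable $\rho_u$ is a sum of independent terms in $[0,\xi]$, and its mean is $\int q_u\,d\lambda=1-\eta_u$. Its fourth central moment is therefore at most $3\xi^2+\xi^3\le4\xi^2$. It follows that
\begin{equation}\label{eq:rho}
\Pr[\rho_u<1/2]\le4\eta_u+1024\xi^2,\qquad E\big[\rho_u\mathbf 1\{\rho_u>2\}\big]\le8\xi^2 .
\end{equation}
The first bound is trivial if $\eta_u>1/4$, and is Markov's inequality otherwise. The second uses $\rho\le2(\rho-1)^4$ for $\rho>2$.

If row $u$ of $\pi$ has sum below $1/4$, then $u$ is heavy, or $\rho_u<1/2$, or $\sum_{v\text{ heavy}}q_u(Z_v)>1/4$. The last holds for at most $4n_0$ units $u$. By \eqref{eq:rho}, the expected number of such rows is at most $(9\eta+1024\xi^2)n$.

For the columns, let $x_v\le1$ be the sum of $q_u(Z_v)$ over the light units $u$ with $\rho_u\le2$. If $v$ is light, column $v$ has sum at least $x_v/2$. So at most $n_0+2\sum_v(1-x_v)$ columns have sum below $1/4$. Moreover
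\[
\sum_v(1-x_v)\le\sum_{u,v}(w_u-q_u)(Z_v)+2n_0+\sum_u\rho_u\mathbf 1\{\rho_u>2\},
\]
and the right side has mean at most $(3\eta+8\xi^2)n$. In all, the expected number of units that are not good is at most $(16\eta+1040\xi^2)n$.

Now condition on $\sigma$, $\bz$ and $\cC$. Let $u$ be good and correctly claimed. Both of its partners are defined with probability at least $1/16$. Each of the events $g(u)=u$, $h(u)=u$ and $g(u)=h(u)$ has probability at most $\xi$. So $u,g(u),h(u)$ are three distinct units with probability at least $1/16-3\xi\ge1/32$.

Mark each correctly claimed unit independently with probability $1/18$. For a fixed unit $v$, the expected number of marked $u'$ with $v\in\{u',g(u'),h(u')\}$ is at most
\[
\frac1{18}\Big(1+\sum_{u'}\pi_{vu'}+\sum_{u'}\pi_{u'v}\Big)\le\frac16 .
\]
Hence, given the triple of $u$, with probability at least $1/2$ it contains no marked $u'\ne u$ and no partner of such a $u'$. The marked units whose triples have three distinct members and this property form a free set. Each good, correctly claimed unit belongs to this set with probability at least $\frac1{32}\cdot\frac1{18}\cdot\frac12=\frac1{1152}$. Taking expectations completes the proof. \qed

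\subsection*{Proof of Lemma \ref{lem:env}}

Fix $y$ and $J$. Put $x_i=\xi^{-1}\sum_{j\in J}f_j(y_i)\in[0,s]$ and
\[
\phi(t)=\frac1s\sum_{i=1}^s\frac{x_i}{1+tx_i/s}.
\]
Since $\phi(s)\le1$, there is a least $t\in\{0,\dots,s\}$ with $\phi(t)\le A$. Let $\gamma_i=tx_i/s$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:amgm}
\prod_i x_i\le A^s\prod_i(1+\gamma_i).
\end{equation}
If $t=0$, the product $\prod_i\xi x_i$ in the lemma is thus at most $(A\xi)^s$.

Suppose that $t\ge1$. Since $x_i\le s$, we have $\phi(t)\ge\phi(t-1)/2>A/2$. Therefore
\begin{equation}\label{eq:gain}
\sum_i\frac{\gamma_i}{1+\gamma_i}=t\phi(t)\ge\frac{tA}2 .
\end{equation}
In particular $t\le2s/A$, so $\beta=\xi n/t$ is at least $A\xi n/(2s)$. By \eqref{eq:A}, $\beta^{A/4}\ge2e/\xi>1$. As $A\ge4$, we also have $\beta^{A/4}\ge\beta$. Multiplying the two gives
\begin{equation}\label{eq:beta}
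\beta^{A/2}\ge2en/t .
\end{equation}

Draw $j_1,\dots,j_t$ independently and uniformly from $J$. Put $\zeta_{il}=f_{j_l}(y_i)/\xi\in[0,1]$ and $Y_i=\sum_l\zeta_{il}$, so that $E[Y_i]=\gamma_i$. The function $\psi(x)=\int_0^\beta(1+vx)^{-1}dv$ is decreasing and convex on $[0,\infty)$, and $x\psi(x)=\log(1+\beta x)$. By independence and Jensen's inequality,
\begin{align*}
E\log(1+\beta Y_i)&=\sum_lE[\zeta_{il}\psi(Y_i)]
\ge\sum_lE[\zeta_{il}]\,E[\psi(1+Y_i-\zeta_{il})]
\ge\gamma_i\psi(1+\gamma_i)\\
&\ge\frac{\gamma_i}{1+\gamma_i}\log\big(\beta(1+\gamma_i)\big)
\ge\frac{\gamma_i}{1+\gamma_i}\log\beta+\log(1+\gamma_i)-\frac1e .
\end{align*}
Sum over $i$, and use \eqref{eq:gain} and \eqref{eq:beta}. Some outcome of the draws must satisfy
\[
\prod_i(1+\beta Y_i)\ge e^{-s/e}\Big(\frac{2en}t\Big)^t\prod_i(1+\gamma_i).
\]
Let $J_0$ be the multiset drawn in that outcome. With \eqref{eq:amgm} we obtain
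\begin{equation}\label{eq:dom}
\prod_i\xi x_i\le(e^{1/e}A)^s\Big(\frac t{2en}\Big)^t\prod_i\Big(\xi+\frac{\xi n}t\sum_{j\in J_0}f_j(y_i)\Big).
\end{equation}

So for every $y$, the maximum over $J$ is at most $(A\xi)^s$ plus the sum of the right side of \eqref{eq:dom} over all $1\le t\le s$ and all multisets $J_0$ of $t$ elements of $[n]$. There are $\binom{n+t-1}t\le(2en/t)^t$ such multisets, and each factor of the last product has integral at most $2\xi n$. The integral of the maximum is therefore at most $(s+1)(2e^{1/e}A\xi n)^s$. Finally, $s!\ge(s/e)^s$ and $2e^{1+1/e}<8$. \qed

\subsection*{Proof of Lemma \ref{lem:switch}}

By conditioning on the intruder's random choices, we may assume that $\cC$ is a function of $\bz$. For an injection $M$ from a set of units into the rows, write $w(M)=\prod_vw_v(z_{M(v)})$, the product being over the domain of $M$. The pair $(\sigma,\bz)$ has density $w(\sigma)/n!$ with respect to counting measure times $\lambda^{\otimes n}$. The union bound gives
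\begin{equation}\label{eq:union}
\Pr[N\ge s]\le\frac1{n!}\int\sum_{(\sigma,U,g,h)}w(\sigma)\prod_{u\in U}\pi_{g(u)\,u}\,\pi_{u\,h(u)}\ d\lambda^{\otimes n}(\bz).
\end{equation}
Here $U$ runs over the sets of $s$ correctly claimed units, and $g,h$ run over the maps on $U$ that make $U$ free.

\paragraph*{The switch.}
To each tuple $(\sigma,U,g,h)$ we attach the injection $M$ given by
\[
M(g(u))=\sigma(u),\qquad M(u)=\sigma(h(u))\qquad(u\in U),
\]
and by $M(v)=\sigma(v)$ for $v\notin U\cup g(U)\cup h(U)$. It leaves unmatched the $s$ units of $V=h(U)$ and the $s$ rows of $I=\sigma(g(U))$.

A term of \eqref{eq:union} vanishes unless all $3s$ units involved are light, and we always have $\pi_{uv}\le w_u(z_{\sigma(v)})$. Regrouping the factors, we see that the term is at most
\begin{equation}\label{eq:term}
w(M)\ \xi^s\prod_{v\in g(U)}q_v(z_{\sigma(v)})\prod_{v\in V}q_v(z_{\sigma(v)}),
\end{equation}
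where $\xi^s$ bounds the product of $w_u(z_{\sigma(u)})$ over $u\in U$.

\paragraph*{Undoing the switch.}
Fix $\bz$ and $M$, which determines $V$ and $I$. The set $\{(u,\sigma(u)):u\in U\}$ lies in $\cC$, so it can be chosen in at most $\binom ms$ ways. Once chosen, it determines $U$, and also $g(u)=M^{-1}(\sigma(u))$. The whole tuple is then determined by two bijections, namely the restrictions $\sigma:g(U)\to I$ and $\sigma:V\to M(U)$. Indeed, $h(u)=\sigma^{-1}(M(u))$, and $\sigma=M$ on the remaining units.

Summed over the first bijection, the first product in \eqref{eq:term} is at most
\[
\Phi\big((z_r)_{r\in I}\big)=\max_{J\subseteq[n],\,|J|=s}\ \prod_{r\in I}\sum_{j\in J}q_j(z_r),
\]
as we see by taking $J=g(U)$. Summed over the second bijection, the second product is at most
\[
\Psi=\max_{J\subseteq[n]\setminus V,\,|J|=s}\ \prod_{v\in V}\sum_{j\in J}q_v(z_{M(j)}),
\]
as we see by taking $J=U$. Hence
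\[
\Pr[N\ge s]\le\binom ms\frac{\xi^s}{n!}\sum_M\int w(M)\,\Phi\,\Psi\ d\lambda^{\otimes n}.
\]

\paragraph*{Integration.}
The function $\Phi$ depends only on the rows in $I$, while $w(M)$ and $\Psi$ depend only on the other rows. Under the density $w(M)$, the variables $z_{M(j)}$, $j\notin V$, have the joint law of the $Z_j$, $j\notin V$. For each $V$ there are $n!/s!$ injections $M$. Allowing $J$ to meet $V$ only increases $\Psi$, so
\[
\Pr[N\ge s]\le\binom ms\xi^s\left(\frac1{s!}\int\Phi\,d\lambda^{\otimes s}\right)
E\Bigg[\sum_{|V|=s}\ \max_{|J|=s}\ \prod_{v\in V}\sum_{j\in J}q_v(Z_j)\Bigg].
\]
The factor in round brackets is at most $\cE$, by Lemma~\ref{lem:env} with $\mu=\lambda$ and $f_j=q_j$. The sum over $V$ is at most $1/s!$ times the corresponding sum over all $s$-tuples of units. It is therefore also at most $\cE$, by Lemma~\ref{lem:env} with counting measure on $[n]$ and $f_j(v)=q_v(Z_j)$. This proves the first assertion.

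\paragraph*{A fixed list.}
Here we use only $g$. If $N\ge s$, there is a set $U\subseteq\cL$ of $s$ correctly claimed units for which the $2s$ units $u,g(u)$ are distinct. So \eqref{eq:union} holds with $h$ and the factors $\pi_{u\,h(u)}$ left out.

Define $M(g(u))=\sigma(u)$ for $u\in U$, and $M(v)=\sigma(v)$ for $v\notin U\cup g(U)$. The unmatched units are now $U$ itself, and the unmatched rows are $I=\sigma(g(U))$. Each term is at most $w(M)\,\xi^s\prod_{v\in g(U)}q_v(z_{\sigma(v)})$.

Given $\bz$ and $M$, we know $U$. We also know $\sigma$ on $U$, because each target has only one claim, and hence we know $g$. Only the bijection $\sigma:g(U)\to I$ is left, and summing the last product over it gives at most $\Phi$. There are at most $\binom ms$ sets $U\subseteq\cL$, and $n!/s!$ injections $M$ for each. Therefore
\[
\Pr[N\ge s]\le\binom ms\xi^s\,\frac1{s!}\int\Phi\,d\lambda^{\otimes s}\le\binom ms\xi^s\cE ,
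\]
which is the second assertion. \qed

\end{document}
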